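# Perfect Recall in Asynchronous Coalitions: Who May Listen and What It Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jamroga, Penczek and Sidoruk extended asynchronous multi-agent systems with *explicit control*. It lets an agent listen, that is, offer several events and leave the selection to others. We ask how much listening a coalition can be allowed before its abilities become undecidable. We fix a *control architecture*, which says which members of the coalition synchronize and which channels each of them may listen to at once. Agents have perfect recall of their own events, the goal is an LTL formula, and the opponents are unrestricted. In this setting, a polynomial-time test classifies every architecture. Model checking is undecidable, $k$-EXPTIME-complete or $k$-EXPSPACE-complete, and the test computes $k$. The classification is the same with and without opponent-reactiveness and strategic concurrency-fairness, and all the lower bounds hold for reachability goals. The decidable cases include coalitions whose members have pairwise incomparable views.

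## 1 Introduction

**Strategic ability in asynchronous systems.** An asynchronous multi-agent system (AMAS) is a network of automata that synchronize on shared events. The formula $\langle\!\langle A\rangle\!\rangle\gamma$ says that coalition $A$ has a strategy to enforce $\gamma$. In the original semantics, a strategy selects one event at a time (Jamroga et al. 2020). Jamroga, Penczek and Sidoruk (2021), henceforth JPS, noticed that this misrepresents an agent such as a ballot machine, which should accept whichever vote is cast. Their remedy, explicit control, allows a choice to be a set of events. They work with memoryless strategies and leave the other strategy types for future work.

**A side effect of listening.** For agents with memory, explicit control also governs the flow of information. An agent that always selects one event can only see a prefix of a word that its own strategy fixes in advance. An agent that listens can be told something new. It can then pass the news on, or let it influence whom it meets next. This raises our question: *which agents may listen, and to what, if the abilities of their coalition are to remain decidable?*

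**Contribution.** We answer the question for every control architecture, assuming LTL goals, recall of one's own events, and unrestricted opponents. A simple procedure peels the coalition layer by layer. If it gets stuck, model checking is undecidable. If it ends after $m$ layers, the problem is $(m+1)$-EXPTIME-complete when no agent is left, and $(m+1)$-EXPSPACE-complete otherwise (Theorem 4.3). Measured in the size of the model, for a fixed goal, both bounds drop by one exponential.

The pattern of synchronization alone does not determine the answer. For three agents that meet in pairs, the complexity in the size of the model can be PSPACE, EXPSPACE or 2-EXPTIME, or the problem can be undecidable, depending only on who listens.

**Earlier work.** The closest result we know is due to Madhusudan and Thiagarajan (2002), who study local strategies for synchronizing processes. They obtain decidability when the specification does not distinguish equivalent interleavings, strategies remember only the length of the local history, and the communication pattern is fixed. Dropping any of these restrictions makes their problem undecidable. We impose none of them, and classify the restrictions on repertoires instead.

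Our theorem plays the role that the information-fork criterion of Finkbeiner and Schewe (2005) plays for synchronous systems. For AMAS, Jamroga et al. (2020) give general complexity results, and Gurov et al. (2024) study model reductions and a knowledge-based construction for perfect recall. We know of no earlier classification by control. We credit the techniques we borrow where they are used.

## 2 Models of Asynchronous Interaction

### 2.1 AMAS with Explicit Control

**Definition 2.1 (AMAS; JPS).** An AMAS $S$ has finitely many agents. Agent $i$ has a finite set $L_i$ of local states, an initial state, a finite set $Evt_i$ of events, and a valuation of its local propositions. Its *repertoire* $R_i(l)$ at $l\in L_i$ is a nonempty family of nonempty subsets of $Evt_i$, called *choices*. Its deterministic transition $T_i(l,e)$ is defined iff $e\in\bigcup R_i(l)$.

Let $Agent(e)=\{i : e\in Evt_i\}$. Event $e$ moves all the agents in $Agent(e)$ at once, and requires a local transition of each. The *model* of $S$ is the graph of global states reachable from the initial state $\iota$. Every state of the model is assumed to have an outgoing transition.

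For a word $w$ of events, $w|_\Sigma$ is its projection on $\Sigma$, and $w|_i$ is its projection on $Evt_i$.

### 2.2 Control Architectures

**Definition 2.2 (Control architecture).** A *control architecture* $\mathfrak A$ consists of:

- a finite nonempty coalition $A$;
- a finite set of *channels*, each with a nonempty set $P(c)\subseteq A$ of participants, such that every member of $A$ participates in some channel;
- for each $i\in A$, a symmetric relation $\sim_i$ on the channels of $i$.

An AMAS whose agents include $A$ *conforms* to $\mathfrak A$ if every event $e$ of a member of $A$ is assigned a channel $ch(e)$ so that:

1. $Agent(e)\cap A=P(ch(e))$;
2. if distinct events $e,f$ belong to one choice of $i\in A$, then $ch(e)\sim_i ch(f)$.

Thus $c\sim_i c$ allows $i$ to listen on $c$, and $c\sim_i d$ allows it to wait on two channels at once. Singleton choices are always allowed. There may be any number of agents outside $A$. These *opponents* have arbitrary repertoires and may take part in any event.

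**Example 2.3 (Three chairs).** Conference chairs $1,2,3$ meet only in pairs, on channels $c_{12},c_{13},c_{23}$. A meeting may also involve an outsider, such as the manager of the venue. If $c_{12}\sim_1c_{12}$ and $c_{12}\sim_2c_{12}$, then chairs 1 and 2 can jointly hear the manager's decision. If all the relations are empty, each chair must name the exact event it wants next.

## 3 Reasoning About Abilities with Recall

Let $X=(X_i)_{i\in A}$ be choices available at a global state $g$. Event $e$ is *enabled by $X$* if $e\in X_i$ for all $i\in Agent(e)\cap A$, and $e\in\bigcup R_i(g^i)$ for all the other $i\in Agent(e)$. The silent loop $\epsilon$ is enabled by $X$ if $X$ extends to choices of all the agents that enable no event. This is how we read the undeadlocked model of JPS. The loop belongs to no agent, and we do not count it as an event.

**Definition 3.1 (Strategies and outcomes).** The *view* of $i$ after a history $h$ is $h|_i$. A *perfect-recall strategy* $\sigma_i$ maps each view to a choice at the local state to which that view leads. The *outcome* of $\sigma=(\sigma_i)_{i\in A}$ consists of the infinite paths from $\iota$ on which every transition is enabled by the current choices.

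JPS propose two optional restrictions on the outcome.

- *Opponent-reactiveness:* $\epsilon$ is taken only when the current choices enable no event.
- *Strategic concurrency-fairness:* no event stays enabled by the current choices forever while none of its agents moves.

Adopting neither, one or both gives **four semantics**. In each of them, a finite history that the strategy and the semantics allow extends to an outcome path: serve the enabled events in round-robin order. In particular, outcomes are nonempty. A strategy *wins* $\gamma$ if all its outcome paths satisfy $\gamma$.

The problem $\mathrm{MC}(\mathfrak A)$ takes an AMAS conforming to $\mathfrak A$ and an LTL formula $\gamma$. It asks whether $\langle\!\langle A\rangle\!\rangle\gamma$ holds at $\iota$, that is, whether some strategy wins $\gamma$. Its *model complexity* is its complexity when $\gamma$ is fixed and the model is part of the input. We write $\exp_k$ for a tower of $k$ exponentials, and put 0-EXPSPACE = PSPACE.

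## 4 Who May Listen

### 4.1 Races and Peeling

**Definition 4.1 (Race).** Let $B\subseteq A$. A pair $(c,d)$ of channels, possibly equal, is a *race of $B$* if both $P(c)$ and $P(d)$ meet $B$, and $c\sim_i d$ for every $i\in P(c)\cap P(d)\cap B$. The agents in that intersection are the *witnesses* of the race. If $B$ has a race, $W(B)$ is the set of agents that witness all its races.

Intuitively, a race is a place where the members of $B$ may leave the next event undecided. A race can have no witnesses.

**Definition 4.2 (Peeling).** Put $B_0=A$. As long as $B_j$ has a race and $W(B_j)\neq\emptyset$, put $B_{j+1}=B_j\setminus W(B_j)$. Let $B_m$ be the last set obtained. The peeling is *stuck* if $B_m$ has a race.

The peeling takes polynomial time.

### 4.2 The Classification

**Theorem 4.3.** *Let $\mathfrak A$ be a control architecture whose peeling ends with $B_m$. The following holds under each of the four semantics.*

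1. *If $B_m=\emptyset$, then $\mathrm{MC}(\mathfrak A)$ is $(m+1)$-EXPTIME-complete, and its model complexity is $m$-EXPTIME-complete.*
2. *If $B_m$ is nonempty and has no race, then $\mathrm{MC}(\mathfrak A)$ is $(m+1)$-EXPSPACE-complete, and its model complexity is $m$-EXPSPACE-complete.*
3. *If the peeling is stuck, then $\mathrm{MC}(\mathfrak A)$ is undecidable.*

*All the lower bounds hold for the goal $\mathrm F\,\mathsf{win}$.*

**Proof idea.** Fix a strategy and erase the layers that have already been peeled. Whenever the remaining execution branches, the whole next layer takes part in the branching events. Hence that layer can reconstruct the events it did not see, and the problem becomes hierarchical (Section 5). Conversely, races can be chained into protocols that deliver a bit to a group and to nobody else. If the peeling is stuck, two such bits suffice to encode Post's correspondence problem (Section 6). Otherwise the layers yield nested groups, each of which costs an exponential (Section 7).

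**Example 4.4 (Three chairs).** Each row adds permissions to the previous one.

| Added permissions | Peeling | Model complexity |
|---|---|---|
| none | $A$ has no race | PSPACE-complete |
| $c_{12}\sim_1c_{12}$ and $c_{12}\sim_2c_{12}$ | $B_1=\{3\}$ has no race | EXPSPACE-complete |
| $c_{13}\sim_3c_{13}$ | $B_1=\{3\}$, $B_2=\emptyset$ | 2-EXPTIME-complete |
| $c_{13}\sim_1c_{13}$ | stuck at $B_1=\{2,3\}$ | undecidable |

In the last row, $(c_{12},c_{13})$ is a race of $\{2,3\}$ without witnesses.

The criterion has a closed form when each agent may listen either to everything or to nothing.

**Corollary 4.5.** *Let $\Lambda\subseteq A$, and let $\sim_i$ be full for $i\in\Lambda$ and empty otherwise. Then $\mathrm{MC}(\mathfrak A)$ is decidable iff every two incomparable sets $P(c),P(d)$ share an agent outside $\Lambda$. In that case, let $m$ be the number of distinct sets $P(c)$ contained in $\Lambda$. The model complexity is $m$-EXPTIME-complete if $\Lambda=A$, and $m$-EXPSPACE-complete otherwise.*

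*Proof.* Suppose that $P(c),P(d)$ are incomparable and $P(c)\cap P(d)\subseteq\Lambda$. While both sets meet $B_j$, the pair $(c,d)$ is a race, so only agents of $P(c)\cap P(d)$ are removed. Hence both sets meet every $B_j$, and the peeling gets stuck.

Now assume the condition. The sets $P(c)\subseteq\Lambda$ form a chain $Z_1\subsetneq\dots\subsetneq Z_m$. Put $Z_0=\emptyset$. If $(c,d)$ is a race of $A\setminus Z_j$, then $P(c)\cap P(d)\subseteq\Lambda$. So the two sets are comparable, and the smaller one is $Z_k$ for some $k>j$. Moreover, for $j<m$, a channel with participants $Z_{j+1}$ races with itself. By induction $B_j=A\setminus Z_j$, and $B_m$ has no race. Finally, $Z_m=A$ iff $\Lambda=A$. ∎

**Discussion.** If nobody in $A$ listens, the problem is decidable exactly when the channels pairwise intersect. If everybody may listen to everything, it is decidable exactly when the sets $P(c)$ form a chain.

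Hierarchical information is the classical source of decidability (Peterson and Reif 1979; Pnueli and Rosner 1990). Berwanger, Mathew and van den Bogaard (2018) allow the hierarchy to change or lapse along a play. Those are conditions on the game graph, and our decidable systems need not satisfy them. For instance, let each chair have one local state, with singleton choices and a loop for each of its channels. Their information sets are then pairwise incomparable after every history. The hierarchy appears only inside the outcome of a fixed strategy. This supports the thesis of JPS that an agent system should be understood through its set of execution trees.

A process that takes part in every decision also appears in the games of Adsul and Jain (2025), where processes have causal memory rather than local views.

## 5 Peeling Makes Verification Decidable

Throughout this section the peeling is not stuck. Put $D_j=B_j\setminus B_{j+1}$ for $j<m$, and $D_m=B_m$. Let $\Sigma_j=\bigcup_{i\in B_j}Evt_i$, so that $\Sigma_0\supseteq\dots\supseteq\Sigma_m$.

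We list each repertoire of a member of $A$ as $\rho$ choices, with repetitions if necessary. A strategy of $i$ is then just a function $Evt_i^*\to[\rho]$.

### 5.1 Reconstructing Unseen Events

We first let the agents of $D_j$ observe all of $\Sigma_j$. They still commit to a choice right after their own last event.

**Definition 5.1 (Layered strategy).** A *layered strategy* is a tuple $\tau=(t_0,\dots,t_m)$ with $t_j:\Sigma_j^*\to[\rho]^{D_j}$. After history $h$, agent $i\in D_j$ uses choice number $t_j(w)(i)$, where $w$ is the longest prefix of $h|_{\Sigma_j}$ that is empty or ends with an event of $i$.

The choices of all the agents in $B_j$ depend only on the projection of the history on $\Sigma_j$. Call $w\in\Sigma_j^*$ *$j$-consistent* if each of its events belongs to the current choice of each of its agents in $B_j$. Such words are closed under prefixes. They include the $\Sigma_j$-projections of all the histories that follow $\tau$.

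**Lemma 5.2.** *Let $we$ and $wf$ be $j$-consistent, with $e\ne f$. Then $j<m$, and every agent of $D_j$ takes part in both $e$ and $f$.*

*Proof.* Both channels meet $B_j$, since $e,f\in\Sigma_j$. An agent of $B_j$ that takes part in both events has both in its current choice. By conformance, $(ch(e),ch(f))$ is a race of $B_j$. Hence $j<m$, and all the agents of $D_j=W(B_j)$ witness this race. ∎

**Lemma 5.3.** *For every layered strategy there is a perfect-recall strategy that allows the same histories and prescribes the same choices after them, and vice versa.*

*Proof.* Given $\sigma$, put $t_j(w)(i)=\sigma_i(w|_i)$.

Conversely, take $\tau$ and $i\in D_j$. Let $H_i$ be the set of $j$-consistent words that are empty or end with an event of $i$. We claim that $w\mapsto w|_i$ is injective on $H_i$. Take two distinct words of $H_i$. If one is a prefix of the other, the longer one has more events of $i$. Otherwise they begin with $ue$ and $uf$, where $e\neq f$. By Lemma 5.2, their projections begin with $(u|_i)e$ and $(u|_i)f$, so they differ.

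We can therefore put $\sigma_i(w|_i)=t_j(w)(i)$ for $w\in H_i$, and define $\sigma_i$ arbitrarily elsewhere. By induction on the length of histories, $\sigma$ and $\tau$ allow the same histories and prescribe the same choices. ∎

### 5.2 Eliminating the Layers

We use the following facts.

- **(F1)** Consider an alternating parity automaton on $d$-ary trees that may also stay at the current node, with at most $n$ states and priorities. It can be converted, in exponential time, into an equivalent nondeterministic parity automaton with $2^{\mathrm{poly}(n,d)}$ states and $\mathrm{poly}(n,d)$ priorities (Vardi 1998).
- **(F2)** Nonemptiness of two-way alternating parity automata on infinite words is in PSPACE (Serre 2006).
- **(F3)** Parity games with $v$ positions and $k$ priorities can be solved in time $v^{O(k)}$ and polynomial space (Zielonka 1998).

**Proposition 5.4.** *The upper bounds in Theorem 4.3(1) and (2) hold.*

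*Proof.* By Lemma 5.3, it suffices to look for a winning layered strategy.

*Losing paths.* Annotate each transition of a path with the tuple $r\in[\rho]^A$ of current choices. Let $\mathcal N$ be a nondeterministic Büchi automaton that accepts the annotated paths from $\iota$ which:

- use only transitions enabled by the current choices;
- satisfy the restrictions of the chosen semantics;
- violate $\gamma$.

Enabledness and reactiveness are conditions on single transitions. Fairness is one Büchi condition per event. With the usual translation of LTL (Vardi and Wolper 1994), the size of $\mathcal N$ is polynomial in the sizes of $S$ and its model, and exponential in $|\gamma|$. Let $n$ bound the sizes of $\mathcal N$ and $S$. Then $n$ is exponential in the input, and polynomial for the model complexity. Testing whether $\epsilon$ is enabled takes polynomial space, which fits all our bounds.

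*The first automaton.* Combine $t_j,\dots,t_m$ into the labeled tree
$$\Theta_j(w)=\big(t_j(w),\,t_{j+1}(w|_{\Sigma_{j+1}}),\dots,t_m(w|_{\Sigma_m})\big),\qquad w\in\Sigma_j^*.$$
We construct alternating automata $\mathcal U_j$ that accept $\Theta_j$ iff some $t_0,\dots,t_{j-1}$ complete $t_j,\dots,t_m$ to a winning layered strategy.

A state of $\mathcal U_0$ is a triple $(\nu,r,J)$, where $\nu$ is a state of $\mathcal N$, $r\in[\rho]^A$ and $J\subseteq A$. Initially $J=A$. The automaton first overwrites the entries of $r$ for $J$ with those in the current label. Then it branches universally over the transitions $\nu\xrightarrow{(r,e)}\nu'$, passing to $(\nu',r,Agent(e)\cap A)$. It moves in direction $e$ if $e\in\Sigma_0$, and stays otherwise, including for $\epsilon$. A branch is rejecting iff it visits accepting states of $\mathcal N$ infinitely often. Thus $\mathcal U_0$ accepts $\Theta_0$ iff no outcome path violates $\gamma$.

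*Removing a layer.* Make $\mathcal U_j$ nondeterministic by (F1), and project away the component $t_j$. Then replace every move in a direction from $\Sigma_j\setminus\Sigma_{j+1}$ by a stay. The resulting automaton $\mathcal U_{j+1}$ accepts a tree $\Theta$ iff the projected automaton accepts $w\mapsto\Theta(w|_{\Sigma_{j+1}})$, because the two acceptance games have the same unfolding. This gives the required property. For $j\geq1$, the automaton $\mathcal U_j$ has size $\exp_j(\mathrm{poly}(n))$ and $\exp_{j-1}(\mathrm{poly}(n))$ priorities.

*Case $B_m=\emptyset$.* Here $m\ge1$, and $\Theta_m$ is a single node with a fixed label. Acceptance by $\mathcal U_m$ is a parity game. By (F3), it is solved in time $\exp_m(\mathrm{poly}(n))$.

*Case $B_m\neq\emptyset$.* By Lemma 5.2, the $m$-consistent words lie on one branch of $\Sigma_m^*$. Changing $t_m$ on other words does not affect the outcome. So we may assume that $t_m$ has a fixed default label outside one infinite branch. Such a tree is described by an infinite word of pairs (label, next direction), and every such word describes a tree.

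By (F3), compute the states from which $\mathcal U_m$ accepts the tree that has the default label everywhere. Now simulate $\mathcal U_m$ on the describing word. Stays and moves along the branch are kept, and moves off the branch are replaced by the computed truth values. This gives an alternating word automaton of size polynomial in that of $\mathcal U_m$. By (F2), its nonemptiness is decided in space $\exp_m(\mathrm{poly}(n))$. ∎

**Discussion.** Alternating projection and narrowing is the method of Kupferman and Vardi (2001). Games with unobserved moves were studied by Puchala (2010). What makes the method applicable to incomparable views is Lemma 5.3.

## 6 Two Hidden Bits Are Enough

### 6.1 Audiences and Splits

**Definition 6.1 (Audience, split).** The *audiences* are the least family of subsets of $A$ such that:

- $\emptyset$ is an audience;
- if $K$ is an audience and $(c,d)$ is a race of $A\setminus K$, then $K\cup(P(c)\cap P(d))$ is an audience.

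A *split* is a tuple $(K,K',c,d)$ of two audiences and two channels with
$$P(c)\cap P(d)\subseteq K\cap K',\qquad P(c)\not\subseteq K',\qquad P(d)\not\subseteq K.$$

**Lemma 6.2.** *If there is no split, then the peeling is not stuck, and each $K_j=A\setminus B_j$ is an audience.*

*Proof.* The set $K_0=\emptyset$ is an audience. Suppose that $K=K_j$ is an audience and that $B_j$ has a race $(c,d)$. Then $K^+=K\cup(P(c)\cap P(d))$ is an audience. Since $(K^+,K^+,c,d)$ is not a split, one of the two channels, say $c$, satisfies $P(c)\subseteq K^+$. So the witnesses of the race form the nonempty set $P(c)\cap B_j$, and $K^+=K\cup P(c)$.

Take any other race of $B_j$, and let $c'$ be the channel obtained from it in the same way. The tuple $(K\cup P(c),K\cup P(c'),c,c')$ satisfies the first condition of a split, so it violates one of the other two. Hence $P(c)\cap B_j$ and $P(c')\cap B_j$ are comparable.

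The sets of witnesses therefore form a chain of nonempty sets, and $W(B_j)$ is the least of them. So the peeling continues, and $K_{j+1}$ is an audience. ∎

### 6.2 Delivering a Bit

In all our reductions, an opponent called the *referee* takes part in every event. Every opponent has one choice per local state, consisting of all its outgoing events. Consequently, $\epsilon$ is enabled only when no event is, and every outcome path is reactive and fair. The four semantics thus coincide.

The referee has private loops in its final states. A member of $A$ with nothing left to do gets a loop on a dummy event of one of its channels. This event belongs to the referee too, but is never offered by it.

Let $K$ be an audience, derived through $\emptyset=K^0\subsetneq\dots\subsetneq K^\ell=K$ by races $(c_1,d_1),\dots,(c_\ell,d_\ell)$. Take fresh events $e_s$ on $c_s$ and $f_s$ on $d_s$, and put
$$w_0=e_1f_1\cdots e_\ell f_\ell,\qquad w_1=f_1e_1\cdots f_\ell e_\ell .$$
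An agent $i\in A\setminus K$ takes part in at most one event of each pair, so $w_0|_i=w_1|_i$. For $i\in K^s\setminus K^{s-1}$, the two projections agree before pair $s$. They then continue with $e_s$ and $f_s$ respectively, and $c_s\sim_i d_s$.

We use these words to build *steps with group $K$*, with fresh events for each step. The referee has two paths, labeled $w_0$ and $w_1$. Each member of $A$ outside $K$ has one path, labeled with the common projection. Each member of $K$ has a path that branches into its two projections, and the branches merge at the end. Away from the branching points, the choices of $A$ are singletons. Executing $w_b$ *carries the bit* $b$.

- In an **input step**, the referee first picks $b$ by a private event. A member of $K$ has the single choice $\{e_s,f_s\}$ at its branching point.
- In an **output step**, which requires $K\ne\emptyset$, the referee offers both paths. A member of $K$ has the two choices $\{e_s\}$ and $\{f_s\}$.

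Both kinds conform to $\mathfrak A$. For any channel $c$, we also allow an output step with group $P(c)$, using $w_0=ef$ and $w_1=fe$ with $e,f$ on $c$. It requires no listening.

**Lemma 6.3.** *Consider a system in which the referee runs steps one after another.*

1. *A completed step reveals its bit to the members of its group. The views of the other members of $A$ do not depend on the bit.*
2. *Under every strategy, an input step can carry either bit and is always completed.*
3. *In an output step, each member of the group selects a bit as a function of its view before the step. If they all select $b$, the step is completed and carries $b$. Otherwise the system blocks during the step.*

*Proof.* Items 1 and 2 follow from the form of the projections. In item 3, the part of the step before an agent's branching point is the same for both bits, so its selection depends only on its earlier view. The word $w_b$ can be completed iff every member selects $b$. Some member takes part in the first events of both $w_0$ and $w_1$. Hence, if all select $b$, the word $w_{1-b}$ cannot even start. ∎

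The coalition's automata always have a transition for the event that the referee needs next. So blocking comes only from strategies, and the models below have no deadlock states.

### 6.3 Undecidability

**Proposition 6.4.** *If $\mathfrak A$ has a split, then $\mathrm{MC}(\mathfrak A)$ is undecidable for the goal $\mathrm F\,\mathsf{win}$.*

*Proof.* Let $(K,K',c,d)$ be a split, and pick $p\in P(c)\setminus K'$ and $q\in P(d)\setminus K$. Then $p\notin P(d)$ and $q\notin P(c)$.

Take morphisms $h_0,h_1:\Omega^*\to\Delta^*$ over disjoint alphabets. It is undecidable whether $h_0(u)=h_1(u)$ for some $u\in\Omega^+$ (Post 1946). Make $\Omega\cup\{\#_c\}$ events on $c$, and $\Delta\cup\{\#_d\}$ events on $d$.

The system begins with an input step for $K$, carrying a bit $a$, and an input step for $K'$, carrying a bit $a'$. Put $b=a\wedge a'$. The referee then follows a deterministic automaton, without dead states, for
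$$\{\,o\,h_b(o) : o\in\Omega\,\}^+\ \#_c\,\#_d .$$
Its final state is the only one labeled $\mathsf{win}$. After the two steps, each agent of $P(c)\cup P(d)$ stays in one local state. There it has a loop and a singleton choice for each of its new events.

Suppose that $u=o_1\cdots o_k$ is a solution, and let $v=h_0(u)=h_1(u)$. Use the following strategy.

- Agents in $P(c)\setminus P(d)$ select the letters of $u\#_c$ in order.
- Agents in $P(d)\setminus P(c)$ select the letters of $v\#_d$ in order.
- Agents in $P(c)\cap P(d)$ know both bits, and select the letters of $z_b=o_1h_b(o_1)\cdots o_kh_b(o_k)\#_c\#_d$.

At each state, the referee offers events of one channel only. All the participants of that channel select the next letter of $z_b$. So exactly $z_b$ is executed, and the coalition wins.

Conversely, take a winning strategy. The view of $p$ after the two steps depends only on $a$, and all its later choices are singletons. Hence its later events form a prefix of an infinite word that depends only on $a$. Likewise, the later events of $q$ form a prefix of an infinite word that depends only on $a'$.

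Every pair $(a,a')$ occurs on some outcome path, and that path reaches $\mathsf{win}$. So these words contain $\#_c$ and $\#_d$, respectively. Let $u_a$ and $v_{a'}$ be their parts before the first such marker. Then $u_a$ is nonempty, and $v_{a'}=h_{a\wedge a'}(u_a)$ for all $a,a'$. Therefore
$$h_0(u_1)=v_0=h_0(u_0)=v_1=h_1(u_1),$$
and $u_1$ is a solution. ∎

**Discussion.** Checking a correspondence with two independently advancing tapes goes back to Rabin and Scott (1959). The additional difficulty here is that a bit cannot always be given to the agents who interleave the tapes without reaching $p$ or $q$ as well. Taking the conjunction of two bits overcomes this, since neither $p$ nor $q$ sees both.

Under opponent-reactiveness, only the union of an opponent's choices matters. In that semantics, all our lower bounds also hold when the opponents have singleton choices.

## 7 Every Layer Costs an Exponential

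**Definition 7.1 (Pipeline game).** A *pipeline game* with $k$ players and *delay* $N\geq1$ has input alphabets $I_0,\dots,I_k$, output alphabets $O_1,\dots,O_k$, and a line alphabet $\Gamma$ with a blank. It has a finite control with an initial state $q_0$, absorbing accepting and rejecting states, and a transition table $\delta$. Round $t=0,1,\dots$ proceeds as follows.

1. An adversary picks $x_t=(x_t^0,\dots,x_t^k)\in I_0\times\dots\times I_k$.
2. Player $j$ picks $y_t^j\in O_j$ as a function of $(x_s^j,\dots,x_s^k)_{s\le t}$.
3. The control computes $(q_{t+1},z_t)=\delta(q_t,z_{t-N},x_t,y_t)$, where $z_s\in\Gamma$ is blank for $s<0$.

The players win if they have strategies under which the control accepts for every sequence of inputs. The game *has no line* if $|\Gamma|=1$. The last player is *blind* if $|I_k|=1$.

The letters $x^0_t$ are hidden from all the players.

**Lemma 7.2.** *Fix $m$, and consider the problem of deciding whether the players win.*

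1. *With $m\geq1$ players, it is $(m+1)$-EXPTIME-hard for delay given in unary, and $m$-EXPTIME-hard for games with no line.*
2. *With $m+1\geq1$ players, the last of them blind, it is $(m+1)$-EXPSPACE-hard and $m$-EXPSPACE-hard, respectively.*

Bounds of this kind originate with Peterson and Reif (1979). Appendix A proves the exact form that we need.

**Proposition 7.3.** *If $\mathfrak A$ has no split, then the lower bounds in Theorem 4.3(1) and (2) hold for the goal $\mathrm F\,\mathsf{win}$.*

*Proof.* By Lemma 6.2, $\emptyset=K_0\subsetneq K_1\subsetneq\dots\subsetneq K_m$ are audiences. Pick $p_j\in K_j\setminus K_{j-1}$ for $1\le j\le m$. If $B_m\neq\emptyset$, also pick $p_{m+1}\in B_m$ and a channel $c$ of that agent.

Take a game with $m$ players if $B_m=\emptyset$. Otherwise take a game with $m+1$ players, the last of them blind. By duplicating letters, we can assume that letters are bit strings of logarithmic length. The AMAS repeats the following sequence of steps, once per round.

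1. For $j=0,\dots,m$, input steps with group $K_j$ carry the bits of $x^j_t$.
2. For $j=1,\dots,m$, output steps with group $K_j$ carry the bits of $y^j_t$.
3. If there is a blind player, output steps with group $P(c)$ carry the bits of $y_t^{m+1}$.

The referee stores the control state and the bits of the current round, and applies $\delta$. Its accepting state is labeled $\mathsf{win}$. If the game has no line, the referee is the only opponent. Since $A$ is fixed, the model then has polynomial size.

For delay $N$ in unary, we add $N$ opponents, each storing a symbol of $\Gamma$, initially blank. The referee counts rounds modulo $N$. At the end of round $t$ it meets opponent $\ell=t\bmod N$ on an event $(\ell,z,z')$, which reads the stored symbol $z$ and replaces it with $z'$. For each $z$, the referee offers just the $z'$ given by $\delta$. This AMAS has polynomial size.

Suppose that the players win the game. Each member of $K_j$ sees the inputs $x^j,\dots,x^m$, so it can select the output bits of player $j$. The outputs of the blind player form a fixed word, which all the members of $P(c)$ can follow. By Lemma 6.3, the system never blocks and reaches $\mathsf{win}$.

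Conversely, take a winning strategy of $A$. We define the output bits of the players in the order of the steps. A bit of player $j$ is the bit that $p_j$ selects when the earlier steps have carried the given inputs and the outputs defined so far.

For $j\le m$, agent $p_j$ belongs only to the groups $K_j,\dots,K_m$ and possibly $P(c)$. Agent $p_{m+1}$ belongs only to $P(c)$. By Lemma 6.3(1) and induction, the bits of player $j$ depend only on the inputs available to that player. So we have defined legal strategies.

For every input sequence, some outcome path carries those inputs until it blocks or the referee stops. That path reaches $\mathsf{win}$, so it does not block earlier. Its output steps therefore carry the bits selected by the agents $p_j$, and the control accepts. ∎

*Proof of Theorem 4.3.* If the peeling is stuck, Lemma 6.2 gives a split, and Proposition 6.4 gives undecidability. Otherwise, Proposition 5.4 gives the upper bounds. The problem is then decidable, so by Proposition 6.4 there is no split. Proposition 7.3 gives the matching lower bounds. ∎

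## 8 Conclusions

Explicit control was introduced to describe who decides the result of a synchronization. For agents that recall their own events, it also determines who can be informed of what. We have classified every control architecture by the decidability and exact complexity of enforcing LTL goals against unrestricted opponents.

**Beyond this setting.** The decidable classes are limited because goals are global and opponents may join any channel. For example, two members with private channels already make the peeling stuck. We have not treated nested strategic modalities. Nor have we treated agents that recall only local states and cannot tell which event of a choice occurred, for whom the proof of Lemma 5.3 does not apply.

**Other issues.** The boundary is different if only safety goals are allowed, because a coalition may then miscoordinate on purpose. Take two channels with participants $\{1,2\}$ and $\{3,4\}$, and no listening. Reachability is undecidable by Theorem 4.3. For $\mathrm G\,\neg\mathsf p$, however, each pair does best to select different events at its first opportunity, since its events up to that point are forced. Checking this one finite-state strategy decides the problem. We leave the classification for safety goals open.

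## Appendix A. Pipeline Games: Details

We first simulate a Turing machine with a very long delay. We then shorten the delay, at the price of one player per exponential. As in Peterson and Reif's method, a player supplies a computation and the adversary checks it at a secret position.

### A.1 Simulating a Machine

**Lemma A.1.** *Fix an alternating Turing machine. From an input $w$, one can construct in polynomial time the table of a one-player game with $|I_0|=1$ and the following property. For every delay $N$ such that the configurations on $w$ fit in $N$ symbols, the player wins iff the machine accepts $w$. If the machine is deterministic, the player is blind.*

*Proof.* Assume that existential and universal steps alternate and have two branches each. Write a configuration as a separator followed by $N$ symbols, with the machine's state attached to the scanned symbol.

The control writes the initial configuration in rounds $0,\dots,N$. It recognizes round $N$ by the return of the separator, so its table does not depend on $N$. It also remembers the last two symbols read from the line. In round $t>N$, it therefore knows $z_{t-N-2},z_{t-N-1},z_{t-N}$. Together with the selected branch, these determine the symbol $z_t$ at the same position as $z_{t-N-1}$ in the next configuration.

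The branch is fixed whenever a separator is written. It is read from the player's output for existential steps, and from $x^1_t$ for universal steps. The control accepts when it writes an accepting state of the machine. For a deterministic machine, no inputs are needed. ∎

### A.2 Shortening the Delay

**Lemma A.2.** *Fix $k$.*

1. *A $k$-player game with delay $N2^N$ can be transformed into a $(k+1)$-player game with delay $N$ and the same winner. The new table is computed in polynomial time from the old one, independently of $N$.*
2. *A $k$-player game with delay given in unary can be transformed in polynomial time into a $(k+1)$-player game with no line and the same winner.*

*Both transformations preserve blindness of the last player. If $|I_0|=1$, they need no additional player.*

*Proof.* Let $N'$ be the old delay. We need a *stopwatch* that, started in round $t_0$, rings in round $t_0+N'$. For item 2, this is a counter in the control.

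For item 1, we use a separate track of the new line, initially holding zeros. When started, the control marks the current cell. It treats this cell and the next $N-1$ cells as a binary number, least significant bit first. In every pass of $N$ rounds it adds one, keeping the carry in its state and preserving the mark. The mark first returns with an outstanding carry after $2^N$ passes, that is, in round $t_0+N2^N$. The stopwatch rings at that moment.

Now add a new first player, who sees all the old inputs, including $x^0$. The new hidden input is one bit per round. In each round, the new player *claims* the value of $z_{t-N'}$, and the control simulates the old control on the claimed symbol. Two stopwatches are used to test the claims.

- The first starts in round 0. Before it rings, every claim must be blank.
- The second starts in the first round $t_0$ whose hidden bit is 1. The control stores the symbol $z_{t_0}$ computed in that round. When the stopwatch rings, the claim must equal the stored symbol.

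A failed test causes rejection, and takes priority over acceptance in the same round. Otherwise the new control accepts when the simulated one does.

If the old players win, the new player can compute the whole old play from the inputs and their strategies. It makes true claims, and the new game is won.

Conversely, take winning strategies in the new game, and fix a sequence of old inputs. The claims and the other outputs do not depend on the hidden bits. With all the hidden bits equal to 0, the simulated control accepts in some round. Suppose that a claim up to and including that round is false, and let $t$ be the first such round. If $t<N'$, the first test rejects. Otherwise, the adversary can start the second stopwatch in round $t-N'$. The stored symbol is then the true $z_{t-N'}$, and the second test rejects in round $t$. Both cases contradict the assumption that the strategies win. So all these claims are true, and the old players' strategies win the old game.

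Finally, if $|I_0|=1$, the new player has the same information as the old first player, and we merge the two. ∎

### A.3 Proof of Lemma 7.2

Put $N_0=n$ and $N_{k+1}=N_k2^{N_k}$, so that $N_k\ge\exp_k(n)$. Here $n$ is a sufficiently large polynomial in the length of the machine's input. We start from Lemma A.1 and apply Lemma A.2 repeatedly. The first application adds no player, because $|I_0|=1$.

*Item 1.* By Chandra, Kozen and Stockmeyer (1981), $(k+1)$-EXPTIME equals alternating space $\exp_k(\mathrm{poly})$.

- For a language in $(m+1)$-EXPTIME, start with delay $N_m$. After $m$ applications of Lemma A.2(1), there are $m$ players and the delay is $n$.
- For a language in $m$-EXPTIME, start with delay $N_{m-1}$. Apply Lemma A.2(1) $m-1$ times and Lemma A.2(2) once. This gives $m$ players and no line.

*Item 2.* Use a deterministic machine, so that the initial player is blind.

- For a language in $(m+1)$-EXPSPACE, start with delay $N_{m+1}$. After $m+1$ applications of Lemma A.2(1), there are $m+1$ players and the delay is $n$.
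- For a language in $m$-EXPSPACE, start with delay $N_m$. Apply Lemma A.2(1) $m$ times and Lemma A.2(2) once. This gives $m+1$ players and no line.

In both cases of item 2, the last player remains blind. Since $m$ is fixed, all the reductions take polynomial time. ∎
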